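\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\fs}[1]{\mathcal{#1}}
\newcommand{\g}[1]{\underline{#1}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Convergence for the Bayesian Control Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian control rule steers an unknown plant by sampling, in every time
step, one of several plant-specific controllers from a posterior distribution.
Ortega and Braun showed that the rule converges almost surely to the right
control law under two assumptions, boundedness and consistency. This work gives
a short, self-contained proof of their theorem. Each likelihood ratio is split
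into two factors: the assumptions drive the first to zero, and the second has
mean at most one. The argument also covers countably many controllers.
\end{abstract}

\emph{Keywords:} Adaptive control, Bayesian control rule, Thompson sampling,
supermartingales

\section{Introduction}

A designer who owns a good controller for each of several plants, but does not
know which plant is present, has to identify it while controlling it. The
\emph{Bayesian control rule} \citep{OB-journal}, a generalization of the
sampling scheme of \citet{Thompson}, handles this by letting each controller
act with the posterior probability of its plant. The rule is easy to state. Its
analysis is complicated by feedback, since the posterior selects the policies
and the policies determine the evidence that reaches the posterior.

\citet{OB} proved convergence for finitely many controllers under two
conditions, boundedness and consistency. Their proof, which also appears in
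\citet{OB-journal}, is the only earlier one known to the present author. It
divides the evidence against each hypothesis into one part per policy and
bounds every part separately. Later work on general environments relies on
martingales, but addresses other controllers and the convergence of values
rather than of action probabilities \citep{Leike,CCH}. In that literature it is
well known that the posterior of the true hypothesis stays away from zero
(\citealp{Hutter}; \citealp[Lemma~5]{CCH}). The quantitative form of this fact,
Theorem~\ref{theo:lower} below, is the prior-posterior ratio bound of
\citet[Proposition~2.1]{WR} and rests on the inequality of \citet{Ville}. It is
equally standard that the martingale property survives when evidence is counted
in selected time steps only; see for instance \citet{CH}.

The purpose of this paper is to show that these tools reduce the convergence
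theorem to a few lines. The key observation is that only the evidence collected
under the \emph{true} policy has to be estimated. All the remaining evidence can
be gathered into one factor and dismissed by Markov's inequality. The setting
and the notions of boundedness, core and consistency are due to
\citet{OB},\footnote{Evident misprints are corrected. In particular,
sub-divergences draw their actions from the applied policy and their
observations from the plant, and consistency compares $m$ with $m^\ast$ for
$\varepsilon>0$.} but none of their results is used, and the tools just
mentioned are proved where they are needed.

\section{Preliminaries}

Let $\fs{A}$ and $\fs{O}$ be finite sets of actions and observations. In time
step $t=1,2,\ldots$ an action $a_t$ is followed by an observation $o_t$, and
$\g{ao}_{<t}$ stands for the history $a_1o_1\ldots a_{t-1}o_{t-1}$. An
\emph{operation mode} $m$ consists of a policy and a hypothesis,
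\[
  P(a_t|m,\g{ao}_{<t}) \qquad\text{and}\qquad P(o_t|m,\g{ao}_{<t}a_t).
\]
The modes form a finite set $\fs{M}$ with prior probabilities $P(m)>0$. The
plant generates its observations according to the hypothesis of one of them,
the \emph{true} mode $m^\ast$.

A \emph{schedule} is a rule for drawing, in each time step, a mode $m_t$ from a
distribution that may depend on the past. The action $a_t$ is then drawn from
the policy of $m_t$.

\section{Bayesian Control Rule}

The rule treats actions as interventions, written $\hat{a}$, so that only
observations count as evidence. Its posterior is
\[
  w_t(m) := P(m|\g{\hat{a}o}_{\le t})
  \;\propto\; P(m)\prod_{\tau=1}^t P(o_\tau|m,\g{ao}_{<\tau}a_\tau).
\]
The Bayesian control rule is the schedule that draws $m_t$ from $w_{t-1}$.
Hence its control law is
\begin{equation}\label{eq:rule}
  P(a_t|\g{\hat{a}o}_{<t}) = \sum_{m} w_{t-1}(m)\,P(a_t|m,\g{ao}_{<t}).
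\end{equation}
Unless stated otherwise, probabilities refer to the interaction of this rule
with the plant.

\section{Divergence Processes}

Fix a mode $m$ and consider the likelihood ratios
\[
  r_t := \frac{P(o_t|m,\g{ao}_{<t}a_t)}{P(o_t|m^\ast,\g{ao}_{<t}a_t)},
  \qquad
  L_t(m) := \prod_{\tau=1}^t r_\tau .
\]
The denominators are almost surely positive. The \emph{divergence process} of
$m$ is $d_t(m^\ast\|m):=-\ln L_t(m)$, where the value $+\infty$ is allowed. As
$L_t(m^\ast)=1$, the posterior takes the form
\begin{equation}\label{eq:posterior}
  w_t(m)=\frac{P(m)L_t(m)}{Z_t},
  \qquad
  Z_t:=\sum_{m'}P(m')L_t(m')\;\ge\;P(m^\ast).
\end{equation}

Let $\fs{T}_t:=\{\tau\le t: m_\tau=m^\ast\}$ be the set of steps in which the
true policy has been applied. Separating these steps from the rest gives
\begin{equation}\label{eq:split}
  L_t(m)=e^{-g_t}R_t,
  \qquad
  g_t:=-\sum_{\tau\in\fs{T}_t}\ln r_\tau,
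  \qquad
  R_t:=\prod_{\tau\le t,\;\tau\notin\fs{T}_t} r_\tau .
\end{equation}

Given everything that precedes $o_t$, including $m_t$ and $a_t$, the mean of
$r_t$ is the sum of $P(o|m,\g{ao}_{<t}a_t)$ over the observations $o$ that the
plant can emit. This is at most one. Moreover, whether $r_t$ enters $R_t$ is
decided before $o_t$ is drawn. Therefore \emph{$L_t(m)$, $R_t$ and the mixture
$Z_t$ are nonnegative supermartingales starting at one.}

\section{Boundedness}

The sum $g_t$ is an instance of a \emph{sub-divergence}
$g(m';\fs{T}):=-\sum_{\tau\in\fs{T}}\ln r_\tau$, where $\fs{T}$ is a set of
steps in which the policy of $m'$ is applied. Its \emph{average} $G(m';\fs{T})$
is the mean of this sum when the symbols outside $\fs{T}$ are held fixed and
those in $\fs{T}$ are drawn in order from the policy of $m'$ and the plant.
Write $G_t:=G(m^\ast;\fs{T}_t)$ for the average belonging to $g_t$. It is a
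function of the first $t$ steps of the interaction.

The process $d_t(m^\ast\|m)$ is called \emph{bounded} iff every $\delta>0$
admits a $C\ge0$ such that, for each $m'$, $t$ and
$\fs{T}\subset\{1,\ldots,t\}$, the sub-divergence $g(m';\fs{T})$ lies within
$C$ of $G(m';\fs{T})$ with probability at least $1-\delta$. Exactly as in the
proofs of Theorems~1 and~2 of \citet{OB}, this condition is applied to the
sub-divergences realized in the interaction.\footnote{The condition has to
refer to an actual interaction. If it were imposed only on the auxiliary
experiment that defines $G$, the convergence theorem would be false. The
appendix shows this and treats other readings of the definitions. It is not
needed for the proof.} Only one side of one instance will be needed:
\begin{equation}\label{eq:bounded}
  \prob\{g_t<G_t-C\}\le\delta \qquad\text{for all } t .
\end{equation}

All other bounds come for free, from the following form of Ville's inequality.

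\begin{lemma}\label{lem:ville}
Let $X_t$ be a nonnegative supermartingale. Then
$\prob\{\sup_t X_t>c\}\le \E X_0/c$ for every $c>0$. If $X_t\to0$ in
probability, then $X_t\to0$ almost surely.
\end{lemma}

\begin{proof}
By Jensen's inequality, $Y_s:=\min\{1,X_s/c\}$ is a supermartingale. Let
$\sigma$ be the first $s\ge t$ with $X_s>c$. Stopping preserves the
supermartingale property, so $\prob\{\sigma\le n\}\le\E Y_{\min\{\sigma,n\}}\le\E
Y_t$ for all $n\ge t$. Hence
\[
  \prob\Bigl\{\sup_{s\ge t}X_s>c\Bigr\}\le\E\min\{1,X_t/c\}.
\]
Taking $t=0$ gives the first claim. If $X_t\to0$ in probability, the right-hand
side tends to zero for every $c$, which gives the second.
\end{proof}

In particular, no assumption is required to keep the true mode in use.

\begin{theorem}\label{theo:lower}
For every $\xi>0$, \ $\prob\{\inf_t w_t(m^\ast)<\xi\}\le\xi/P(m^\ast)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ville} to $Z_t=P(m^\ast)/w_t(m^\ast)$ with
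$c=P(m^\ast)/\xi$.
\end{proof}

\section{Core}

The \emph{core} $[m^\ast]$ collects the modes that the true policy cannot be
relied on to refute. Formally, $m\notin[m^\ast]$ iff $G_t\to\infty$ in
probability whenever, for some $\xi>0$, the schedule selects $m^\ast$ with
probability at least $\xi$ in every step, given the past. By
Theorem~\ref{theo:lower}, the Bayesian control rule behaves like such a schedule
outside an event of small probability. This suffices to eliminate every mode
outside the core.

\begin{theorem}\label{theo:vanish}
If $m\notin[m^\ast]$ and $d_t(m^\ast\|m)$ is bounded, then $w_t(m)\to0$ almost
surely.
\end{theorem}

\begin{proof}
Fix $\xi\in(0,1)$ and modify the rule by setting $m_t=m^\ast$ whenever
$w_{t-1}(m^\ast)<\xi$. Since $m\notin[m^\ast]$, one has $G_t\to\infty$ in
probability under the modified schedule. When driven by the same random numbers,
the two schedules produce the same interaction unless
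$\inf_t w_t(m^\ast)<\xi$. For the rule itself, Theorem~\ref{theo:lower} thus
gives $\limsup_t\prob\{G_t<K\}\le\xi/P(m^\ast)$ for every $K$. As $\xi$ is
arbitrary,
\begin{equation}\label{eq:grows}
  G_t\to\infty \quad\text{in probability.}
\end{equation}

Now take $\varepsilon,\delta,K>0$ and $C$ as in~\eqref{eq:bounded}.
By~\eqref{eq:split}, $L_t(m)>\varepsilon$ requires $g_t<K$ or
$R_t>\varepsilon e^K$. Applying~\eqref{eq:bounded} to the first event and
Markov's inequality to the second yields
\[
  \prob\{L_t(m)>\varepsilon\}
  \le \prob\{G_t<K+C\}+\delta+\frac{e^{-K}}{\varepsilon}.
\]
Let $t\to\infty$, then $K\to\infty$ and $\delta\to0$. It follows that
$L_t(m)\to0$ in probability, and hence almost surely by Lemma~\ref{lem:ville}.
Finally, $w_t(m)\le L_t(m)/P(m^\ast)$ by~\eqref{eq:posterior}.
\end{proof}

\section{Consistency}

Modes inside the core may retain their posterior weight, which does no harm if
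they eventually act like $m^\ast$. Measure the disagreement of the policies by
\[
  \Delta_t(m):=\max_{\g{ao}_{<t}a_t}
  \bigl|P(a_t|m,\g{ao}_{<t})-P(a_t|m^\ast,\g{ao}_{<t})\bigr|\le1 .
\]
A mode $m$ is called \emph{consistent} with $m^\ast$ iff $m\in[m^\ast]$ implies
$\Delta_t(m)\to0$. The main theorem of \citet[Theorem~3]{OB} is now immediate.
There, consistency is assumed for all pairs of modes, but only the pairs
$(m,m^\ast)$ matter.

\begin{theorem}\label{theo:main}
Suppose that, for every $m\in\fs{M}$, the process $d_t(m^\ast\|m)$ is bounded
and $m$ is consistent with $m^\ast$. Then, almost surely as $t\to\infty$,
\[
  \max_{a_t}
  \bigl|P(a_t|\g{\hat{a}o}_{<t})-P(a_t|m^\ast,\g{ao}_{<t})\bigr|\to0 .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:rule}, the left-hand side is at most
$\sum_m w_{t-1}(m)\Delta_t(m)$. In each term both factors lie in $[0,1]$, and
one of them tends to zero almost surely: the first if $m\notin[m^\ast]$, by
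Theorem~\ref{theo:vanish}, and the second if $m\in[m^\ast]$, by consistency.
\end{proof}

The finiteness of $\fs{M}$ was used only in this last sum, and it can be
dropped.

\begin{corollary}
Theorem~\ref{theo:main} also holds for countable $\fs{M}$.
\end{corollary}

\begin{proof}
Let $\fs{F}\subset\fs{M}$ be finite. The terms with $m\in\fs{F}$ vanish as
before. By~\eqref{eq:posterior}, the total posterior weight of the other modes
is at most the supermartingale
$\sum_{m\notin\fs{F}}P(m)L_t(m)/P(m^\ast)$. Lemma~\ref{lem:ville} gives
\[
  \prob\Bigl\{\limsup_t\sum_m w_{t-1}(m)\Delta_t(m)>\varepsilon\Bigr\}
  \le\frac{\sum_{m\notin\fs{F}}P(m)}{\varepsilon P(m^\ast)},
\]
and the right-hand side tends to zero as $\fs{F}$ exhausts $\fs{M}$.
\end{proof}

\section{Summary and Conclusions}

The convergence of the Bayesian control rule has been derived from the
factorization $L_t(m)=e^{-g_t}R_t$ and one elementary inequality. For a mode
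outside the core, the first factor vanishes because the true policy keeps being
applied. The second factor cannot make up for this, because its mean is at most
one.

The original argument invokes boundedness for all $|\fs{M}|^2$ combinations of
a hypothesis and a policy, shows that the averages are nonnegative, and then
combines the resulting constants and error probabilities. These steps are no
longer needed. Boundedness enters once, through~\eqref{eq:bounded}, and only for
modes outside the core. In addition, Lemma~\ref{lem:ville} supplies the passage
from bounds at each fixed time to almost sure convergence, which the original
leaves implicit. Since no estimate involves $|\fs{M}|$, the extension to
infinite sets of modes suggested by \citet{OB} follows in the countable case.

\appendix
\section{On the Reading of the Assumptions}

The definitions in \citet{OB} leave some freedom in how the set $\fs{T}$ and the
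symbols outside it are generated. This appendix shows that the proof tolerates
the natural alternatives, and that the one restriction made above cannot be
removed.

\subsection{Readings that give the same result}

In the definition of the core, the bound $\prob\{\tau\in\fs{T}\}\ge\xi$ may be
read unconditionally. This admits more schedules and can only enlarge the core,
so Theorem~\ref{theo:vanish} still covers every mode outside it. Alternatively,
the definition may be tested on the Bayesian control rule alone, which obeys the
unconditional bound because $\E w_t(m^\ast)\ge P(m^\ast)/\E Z_t\ge P(m^\ast)$.
Then~\eqref{eq:grows} holds by definition.

One may also want $\fs{T}$ to be chosen before the interaction starts. Suppose
that boundedness is assumed only for fixed sets $\fs{T}$, and that the core is
tested only on sets formed by independent coin tosses, both for interactions
that apply $m^\ast$ in $\fs{T}$ and an arbitrary schedule elsewhere. The
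modified schedule in the proof of Theorem~\ref{theo:vanish} draws $m_t$ from a
distribution $q_t$ with $q_t(m^\ast)\ge\xi$. It can be implemented by placing
each step in $\fs{T}$ independently with probability $\xi$, applying $m^\ast$
there, and drawing from $(q_t-\xi\mathbf{1}_{m^\ast})/(1-\xi)$ elsewhere. With
$\fs{T}\cap\{1,\ldots,t\}$ in place of $\fs{T}_t$, averaging over the coins
gives~\eqref{eq:bounded}, and~\eqref{eq:grows} holds by definition. The second
half of the proof shows that $L_t(m)\to0$ almost surely under the modified
schedule. Under the rule itself, this therefore has probability at least
$1-\xi/P(m^\ast)$, for every $\xi$.

\subsection{A reading that makes the theorem false}

Suppose that boundedness were required only in the auxiliary experiment that
defines $G$, in which the symbols outside $\fs{T}$ cannot react to those inside.
Then the following is a counterexample.

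Let $\fs{A}=\{0,1\}$, $\fs{O}=\{0,1,2\}$ and $\fs{M}=\{m^\ast,m\}$, with equal
prior probabilities. The mode $m^\ast$ always issues $1$, and $m$ always issues
$0$. A \emph{block} is a maximal run of actions $1$. The plant answers action
$1$ with a fair bit. It answers action $0$ with the parity of the sum of the
observations in the block just closed, or with $0$ if there is none. Any other
answer to action $0$ is an \emph{error}. Errors never occur in an interaction,
but they do occur when symbols are held fixed.

Let $K_t$ count the errors before step $t$. Call step $t$ \emph{flagged} if
$a_{<t}$ contains more than $\ell_t:=12\ln(t+1)$ consecutive ones. Put $f_t:=1$
if $t$ is flagged, and $f_t:=(1+K_t)/t^2$ otherwise. The mode $m$ predicts the
symbol $2$ with probability $1-e^{-f_t}$, and follows the plant's law with the
remaining probability. Thus $-\ln r_t=f_t$ whenever $o_t$ is drawn from the
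plant.

\emph{Boundedness holds in the auxiliary experiment.} In that experiment all
actions, and hence all flags, are deterministic. Under the policy of $m$ the
observations are deterministic too, so $g=G$. Under the policy of $m^\ast$, each
closed block that meets $\fs{T}$ is followed by an error with probability
$\frac12$, independently of the others, and all remaining errors are
deterministic. So $K_\tau$ has variance at most $\tau/4$, and
$\E|g-G|\le\frac12\sum_\tau\tau^{-3/2}<2$. By Markov's inequality,
$C=2/\delta$ works.

\emph{Consistency holds for all pairs.} Let $\tau_1<\tau_2<\cdots$ be the
elements of $\fs{T}$. If $\tau_k$ is not flagged, the $k-1$ earlier elements
meet at least $(k-1)/\ell_{\tau_k}$ blocks, of which at most one is still open.
Hence $\E f_{\tau_k}\ge k/(2\ell_{\tau_k}\tau_k^2)$ in the auxiliary experiment,
and this is also true if $\tau_k$ is flagged. Whatever the fixed symbols are,
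\[
  G(m^\ast;\fs{T})\ge\sum_{k\le|\fs{T}|}\frac{k}{2\ell_{\tau_k}\tau_k^2}.
\]
If $m^\ast$ is always selected with probability at least $\xi$ given the past,
then $\tau_k=O(k)$ almost surely. The sum then diverges by comparison with
$\sum 1/(k\ln k)$, so $m\notin[m^\ast]$. With the roles of the modes exchanged,
the average over any nonempty $\fs{T}$ is infinite, because $m$ always allows
the symbol $2$ and $m^\ast$ never does. So $m^\ast\notin[m]$ as well, and
consistency imposes no condition.

\emph{The rule does not converge.} In an interaction $K_t=0$. Before the first
flagged step one therefore has $d_t(m^\ast\|m)\le\pi^2/6$, and the rule issues
$1$ with probability at most $1/(1+e^{-\pi^2/6})<e^{-1/6}$. For $t$ to be the
first flagged step, the preceding $\lfloor\ell_t\rfloor+1$ actions must all be
ones. So this event has probability at most $e^{-\ell_t/6}=(t+1)^{-2}$. These
bounds sum to less than $\frac23$. With probability greater than $\frac13$ no
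step is ever flagged, and the probability of action $1$ stays below $e^{-1/6}$
forever, whereas $m^\ast$ issues it with certainty.

\end{document}
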